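# Controlling scale-free polygonal formations when each agent knows only its own corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which polygons can be formed by planar single-integrator agents that sense their two neighbors, do not communicate, share no compass, and are told only the angle and the two side lengths of their own corner. We give an explicit linear memoryless law that globally exponentially stabilizes every strictly convex polygon, both on a daisy chain with anchored ends and on a ring. We then prove two obstructions to going further. On an anchored chain of at least four agents, no scale-free time-invariant design with Lipschitz dependence on the corner exponentially stabilizes all simple polygons with one reflex corner, even with finite-dimensional memory. On the ring, no smooth, scale-free, memoryless design common to all agents and team sizes exponentially stabilizes all simple polygons, flat corners included. Finally, we show that one vector of memory per agent stabilizes every polygon on a ring, or on a chain with one free end, with a spectrum that does not depend on the shape.

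## 1. Introduction

Teams of robots that patrol a perimeter or enclose a region have to keep a prescribed shape with few sensing links and, often, with neither radio nor compass (see Oh et al. (2015)). Distance-based control works in local frames, but it needs $2n-3$ links for $n$ agents (Krick et al., 2009). Garcia de Marina et al. (2017) proposed a much sparser scheme on a daisy chain, in which every inner agent compares its two relative positions after rotating them by half of its desired angle. This scheme has three attractive features. Firstly, it is linear, so convergence is global. Secondly, the two end agents set the scale of the whole shape. Thirdly, its *design* is local, since an agent only needs to know its own corner. However, stability off a straight line was proved only for chains with equal sides and equal angles, and the authors observed that other shapes can be unstable.

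Later and related work reaches general shapes by giving up one of these economies. A complex Laplacian stabilizes a generic shape on a ring once it is multiplied by a suitable diagonal matrix (Lin et al., 2014; Ballantine, 1970). That matrix is computed from the whole target, and Garcia de Marina (2021) singles out regular polygons as a case in which it is not needed. The semidefinite design of Fathian et al. (2021) is also centralized, and it requires universal rigidity. Cyclic pursuit gives explicit gains for regular polygons (Pavone and Frazzoli, 2007; Ramirez-Riberos and Slotine, 2010). The recent controllers of Zhao et al. (2026) and Bautista Villar et al. (2026) achieve arbitrary shapes on trees, but neighbors must exchange messages. Belabbas (2011) separated what an agent senses from what it is told about the target, and asked how sparse both can be. He also found an obstruction for a directed distance-based formation of four agents.

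This paper addresses that question for polygons in which every agent senses two neighbors and is told one corner. We obtain the following results.

1. If each agent divides the half-angle error by $2\sin(\theta/2)$, where $\theta$ is its own desired turning angle, then *every strictly convex polygon* is globally exponentially stable on the anchored chain (Theorem 1). The same holds on the ring (Theorem 2). There the spectrum is real, the time constants add up to four times the area over the perimeter, and an explicit open set of convex initial conditions is free of collisions.
2. On the anchored chain, convexity cannot be relaxed to allow one reflex corner. This holds for every $n\ge4$ and every scale-free time-invariant local design, with or without memory, under a Lipschitz assumption (Theorem 3). On the ring, no smooth scale-free memoryless design that ignores the labels and the size of the team covers all simple polygons, flat corners included (Theorem 4).
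3. With one vector of memory per agent, *every polygon* is globally exponentially stable on the ring and on a chain with one free end (Theorem 5). On that chain all the eigenvalues equal $-1$, whatever the shape and the number of agents.

To our knowledge, no earlier local design without communication or compass covers all convex polygons on these graphs. The difficulty is that the closed loop of the anchored chain is not self-adjoint and in general has non-real eigenvalues. We map it to a loaded string on a line and build a Lyapunov function weighted by the heights of the vertices over the closing side. Its positivity follows from a variance inequality of the type of Chernoff (1981) and Cacoullos (1982).

Section 2 fixes the notation, and Section 3 introduces the law and its reduction to a line. Convex polygons are treated in Section 4, the obstructions in Section 5, and the law with memory in Section 6. Section 7 works out an example, and Section 8 collects some conclusions.

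## 2. Notations and definitions

We identify the plane with $\mathbb C$. The imaginary unit is $j$, the conjugate transpose is $\dagger$, and $\mathbf 1$ is the vector of ones. There are $n\ge3$ agents with positions $p_i\in\mathbb C$, and each one commands its own velocity $\dot p_i$.

A *polygon* is a vector $q\in\mathbb C^n$ with $q_{k+1}\neq q_k$, where indices are taken modulo $n$. For a target polygon $q$ we define the actual sides, the desired sides and their ratios by

$$z_k=p_{k+1}-p_k,\qquad z_k^*=q_{k+1}-q_k=\ell_ke^{j\phi_k},\qquad u_k=z_k/z_k^*, \tag{1}$$

with $\ell_k>0$. The perimeter is $P=\sum_{k=1}^n\ell_k$. The *turning angle* at $i$ is $\theta_i=\arg(z_i^*/z_{i-1}^*)\in(-\pi,\pi]$, and the *corner* of agent $i$ is $c_i=(\ell_{i-1},\theta_i,\ell_i)$.

A polygon is *simple* if its boundary does not meet itself, and we label simple polygons counterclockwise. A corner is *flat* if $\theta_i=0$ and *reflex* if $\theta_i<0$. Throughout, *convex* means strictly convex, i.e., simple with all $\theta_i\in(0,\pi)$.

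The desired shape is the subspace
$$\mathcal S=\{a\mathbf 1+bq:\ a,b\in\mathbb C\}.$$
As usual for linear laws, it contains the collapsed configurations with $b=0$. We will give the limit value of $b$ for each of our laws.

We consider three topologies.

- In the *anchored chain*, agents $1$ and $n$ are at rest, and every other agent $i$ measures $z_{i-1}$ and $z_i$.
- In the *free chain*, agent $1$ also measures $z_1$ and may move.
- In the *ring*, every agent $i$ measures $z_{i-1}$ and $z_i$.

Measurements are taken in fixed local frames that share only their handedness. A complex-linear law commutes with rotations, so it has the same expression in all these frames.

## 3. Daisy chain frameworks, corner gains and the reduction to a line

### 3.1 The half-angle error and its gain

With the scaling factors $1/\ell_k$, the error signal of Garcia de Marina et al. (2017) reads

$$e_i=e^{-j\theta_i/2}\,\frac{z_i}{\ell_i}-e^{j\theta_i/2}\,\frac{z_{i-1}}{\ell_{i-1}}. \tag{2}$$

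Their law is $\dot p_i=ce_i$ with a common gain $c>0$. We will see in Section 7 that it is unstable for some rhombi. For a convex target we propose instead

$$\dot p_i=\frac{e_i}{2\sin(\theta_i/2)}, \tag{3}$$

whose coefficients still depend on $c_i$ alone.

In this section and the next, $q$ is convex. Rotating $q$ does not change (3), so we may assume that the closing side $z_n^*$ is real and positive. We can then take
$$0=\phi_0<\phi_1<\dots<\phi_n=2\pi,\qquad \theta_i=\phi_i-\phi_{i-1}.$$
Since $e_i=e^{j(\phi_i+\phi_{i-1})/2}(u_i-u_{i-1})$, the law (3) is equivalent to

$$m_i\dot p_i=u_i-u_{i-1},\qquad m_i=\nu_i-\nu_{i-1},\qquad \nu_k=je^{-j\phi_k}. \tag{4}$$

### 3.2 A loaded string on a line

To each side $k=1,\dots,n-1$ we assign an abscissa and a mass,

$$x_k=-\cot(\phi_k/2),\qquad \mu_k=\ell_k\sin^2(\phi_k/2)>0.$$

Note that $x_1<\dots<x_{n-1}$. From $x_k-j=-e^{j\phi_k/2}/\sin(\phi_k/2)$ we obtain

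$$z_k^*=\mu_k(x_k-j)^2,\qquad \ell_k=\mu_k(x_k^2+1),\qquad \nu_k=j-\frac{2}{x_k-j}. \tag{5}$$

The first $n-1$ desired sides add up to $-\ell_n$, and their lengths add up to $P-\ell_n$. Therefore

$$\sum_{k<n}\mu_k=\frac P2,\qquad \sum_{k<n}\mu_kx_k=0,\qquad \sum_{k<n}\mu_kx_k^2=\frac P2-\ell_n. \tag{6}$$

Let $h_i=\operatorname{Im}(q_i-q_1)$ be the height of vertex $i$ over the closing side. By convexity and (5),

$$h_1=h_n=0,\qquad h_i>0\ \ (1<i<n),\qquad h_{k+1}-h_k=-2\mu_kx_k. \tag{7}$$

We define the displacements and the slopes of the string by

$$f_k=(x_k-j)u_k\quad(1\le k<n),\qquad d_i=\frac{f_i-f_{i-1}}{x_i-x_{i-1}}\quad(1<i<n).$$

The outer slopes $d_1$ and $d_n$ are defined by $2\dot p_1=(x_1-j)d_1-f_1$ and $2\dot p_n=(x_{n-1}-j)d_n-f_{n-1}$.

**Lemma 1.** *If agents $2,\dots,n-1$ apply (3), then for $k=1,\dots,n-1$,*

$$2\dot p_k=(x_k-j)d_k-f_k,\qquad 2\dot p_{k+1}=(x_k-j)d_{k+1}-f_k, \tag{8}$$

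$$2\mu_k\dot f_k=d_{k+1}-d_k. \tag{9}$$

**Proof.** Let $1<i<n$. By (5) we have $m_i=2(x_i-x_{i-1})/\big((x_i-j)(x_{i-1}-j)\big)$, so (4) gives
$$2\dot p_i=\frac{(x_{i-1}-j)f_i-(x_i-j)f_{i-1}}{x_i-x_{i-1}}=(x_i-j)d_i-f_i=(x_{i-1}-j)d_i-f_{i-1}.$$
The remaining two cases of (8) are the definitions of $d_1$ and $d_n$. Subtracting the identities in (8) and using $z_k=\mu_k(x_k-j)f_k$ yields (9). ∎

We will compare the mass norm of $f$ with the weighted energy

$$\mathcal D=\sum_{i=2}^{n-1}h_i\,\frac{|f_i-f_{i-1}|^2}{x_i-x_{i-1}}.$$

**Lemma 2.** *If $p_1=p_n$, then $\sum_{k<n}\mu_k|f_k|^2\le(1-\ell_n/P)\,\mathcal D$.*

**Proof.** The indices $k,l$ run over $1,\dots,n-1$. Put $\hat f=\frac2P\sum\mu_kf_k$ and $\Sigma=\sum\mu_k|f_k-\hat f|^2$. The Cauchy–Schwarz inequality gives
$$\Sigma=\frac2P\sum_{k<l}\mu_k\mu_l|f_l-f_k|^2\le\frac2P\sum_{k<l}\mu_k\mu_l(x_l-x_k)\sum_{k<i\le l}\frac{|f_i-f_{i-1}|^2}{x_i-x_{i-1}}.$$
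By (7), $\sum_{l\ge i}\mu_lx_l=-\sum_{k<i}\mu_kx_k=h_i/2$. Hence, for fixed $i$,
$$\frac2P\sum_{k<i\le l}\mu_k\mu_l(x_l-x_k)=\frac{h_i}2,$$
and so $\Sigma\le\mathcal D/2$.

The condition $p_1=p_n$ means that $\sum\mu_k(x_k-j)f_k=0$. By (6), this is $j\frac P2\hat f=\sum\mu_kx_k(f_k-\hat f)$. The Cauchy–Schwarz inequality now gives $\frac{P^2}{4}|\hat f|^2\le(\frac P2-\ell_n)\Sigma$. We conclude that
$$\sum\mu_k|f_k|^2=\Sigma+\frac P2|\hat f|^2\le2\Big(1-\frac{\ell_n}P\Big)\Sigma\le\Big(1-\frac{\ell_n}P\Big)\mathcal D.\qquad∎$$

## 4. Controlling convex polygonal formations in the plane

We are ready for the first main result.

**Theorem 1.** *Let $q$ be any convex polygon, and consider the anchored chain in which agents $2,\dots,n-1$ apply (3). Then, for every initial condition, $p(t)$ converges exponentially to*
$$p^*=p_1\mathbf 1+\frac{p_n-p_1}{q_n-q_1}\,(q-q_1\mathbf 1)\in\mathcal S.$$

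**Proof.** The system is linear and $p^*$ is an equilibrium. After subtracting it we may assume that $p_1=p_n=0$. Consider
$$V=\mathcal D-\sum_{k<n}\mu_k|f_k|^2.$$
By Lemma 2,
$$V\ge\frac{\ell_n}P\,\mathcal D\ge\frac{\ell_n}P\sum_{k<n}\mu_k|f_k|^2=\frac{\ell_n}P\sum_{k<n}\frac{|z_k|^2}{\ell_k},$$
so $V$ is a positive definite form in $p_2,\dots,p_{n-1}$.

Summing by parts with $h_1=h_n=0$, we get
$$\dot V=-2\operatorname{Re}\sum_{k<n}\dot f_k\,\overline{\big(h_{k+1}d_{k+1}-h_kd_k+\mu_kf_k\big)}.$$
By (7) and (9),
$$h_{k+1}d_{k+1}-h_kd_k=\mu_k(h_k+h_{k+1})\dot f_k-\mu_kx_k(d_k+d_{k+1}).$$
Substituting, and using (9) once more,
$$\dot V=-2\sum_{k<n}\mu_k(h_k+h_{k+1})|\dot f_k|^2+\sum_{k<n}\Big(x_k\big(|d_{k+1}|^2-|d_k|^2\big)-\operatorname{Re}\big((\bar d_{k+1}-\bar d_k)f_k\big)\Big).$$
By (8), the $k$-th term of the last sum equals $2\operatorname{Re}(\bar d_{k+1}\dot p_{k+1})-2\operatorname{Re}(\bar d_k\dot p_k)$. That sum therefore telescopes, and it vanishes because $\dot p_1=\dot p_n=0$. Thus

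$$\dot V=-2\sum_{k<n}\frac{h_k+h_{k+1}}{\ell_k}\,|\dot z_k|^2. \tag{10}$$

All the weights in (10) are positive, so $\dot V=0$ implies $\dot p=0$. In that case $u_1=\dots=u_{n-1}$ by (4), and $0=p_n-p_1=u_1(q_n-q_1)$ forces $p=0$. Hence $\dot V$ is a negative definite form, and the origin is globally exponentially stable. ∎

**Remark 1.** A chain with equal sides and equal angles $\theta^*>0$ is inscribed in a circle, and it closes into a convex polygon exactly when $\theta^*<2\pi/(n-1)$. The bound of Garcia de Marina et al. (2017) is therefore a convexity condition. It should be read as strict, since their eigenvalue formula gives a zero at equality.

**Remark 2.** The scale can be controlled as in that paper. Suppose that the end agents sense each other and apply
$$\dot p_1=-\dot p_n=(p_n-p_1)(|p_n-p_1|^2-\delta^2),$$
with $\delta>0$ and $p_1(0)\ne p_n(0)$. They converge exponentially to two points at distance $\delta$, and they are inputs of a stable linear system. The team then converges to a copy of $q$ with scale $\delta/\ell_n$.

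### 4.1 Closing the chain

We now let all the agents apply (3), so that there are no leaders, and we write $\dot p=-Lp$. Let $\mathcal A$ be the area of $q$. Let $\mathcal C$ be the open set of counterclockwise convex polygons whose turning angle at every vertex $i$ exceeds $\theta_i/2$. It places no restriction on the side lengths.

**Theorem 2.** *Let $q$ be any convex polygon, and consider the ring with the law (3).*

*(i) Every solution converges exponentially to a point $a\mathbf 1+bq$ with $b=\frac1P\sum_k\ell_ku_k(0)$.*

*(ii) Apart from two zeros, the eigenvalues $\lambda_1,\dots,\lambda_{n-2}$ of $L$ are real and positive, and*
$$\sum_{k=1}^{n-2}\frac1{\lambda_k}=\frac{4\mathcal A}{P}. \tag{11}$$

*(iii) If $p(0)\in\mathcal C$, then $p(t)\in\mathcal C$ for all $t\ge0$, and $b\ne0$. In particular, no two agents collide.*

**Proof.** *(i)* From (4) and $\dot u_k=(\dot p_{k+1}-\dot p_k)/z_k^*$ we obtain

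$$2\ell_k\dot u_k=\frac{e^{j\theta_{k+1}/2}}{\sin(\theta_{k+1}/2)}u_{k+1}+\frac{e^{-j\theta_k/2}}{\sin(\theta_k/2)}u_{k-1}-\Big(\cot\frac{\theta_k}2+\cot\frac{\theta_{k+1}}2\Big)u_k. \tag{12}$$

So $\ell_k\dot u_k=-(Hu)_k$, where $H$ is Hermitian and $H\mathbf 1=0$.

Take any $u\in\mathbb C^n$. Lemma 1 is an algebraic identity in $u$ when $\dot p$ and $\dot u$ are read from (4) and (12). To evaluate $u^\dagger Hu$ we may subtract a constant and assume $u_n=0$. Since $m_1=-2/(x_1-j)$ and $m_n=2/(x_{n-1}-j)$, we then have $2\dot p_1=-f_1$ and $2\dot p_n=-f_{n-1}$, that is, $d_1=d_n=0$. By (9),
$$u^\dagger Hu=-\sum_{k<n}\mu_k\bar f_k\dot f_k=\frac12\sum_{i=2}^{n-1}\frac{|f_i-f_{i-1}|^2}{x_i-x_{i-1}}.$$
Hence $H$ is positive semidefinite with a kernel of dimension two. By (4), this kernel is spanned by $\mathbf 1$ and $\nu=(\nu_k)$.

In the inner product with weights $\ell_k$, the system (12) is self-adjoint. The closure condition $\sum z_k=0$ says that $u\perp\nu$, and likewise $\mathbf 1\perp\nu$. So $u(t)$ converges exponentially to its projection $b\mathbf 1$. By (4), $\dot p$ decays exponentially, which proves (i).

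*(ii)* The map $p\mapsto u$ has kernel $\mathbb C\mathbf 1$ and range $\nu^\perp$, so the first claim follows from the above.

For (11), translate $q$ so that $\sum\ell_k(q_k+q_{k+1})=0$, and consider the bilinear form $\langle y,y'\rangle=\sum m_iy_iy_i'$. Since $\nu_kz_k^*=j\ell_k$, summation by parts gives
$$\langle\mathbf 1,\mathbf 1\rangle=\langle q,q\rangle=0,\qquad\langle\mathbf 1,q\rangle=-jP,\qquad \langle\mathbf 1,Lp\rangle=\langle q,Lp\rangle=0.$$
Therefore $\Pi y=\frac jP\big(\langle q,y\rangle\mathbf 1+\langle\mathbf 1,y\rangle q\big)$ is a projection onto $\mathcal S$, and $\Pi L=L\Pi=0$.

Define the strictly triangular matrix $G$ by $(Gy)_i=-\sum_{k<i}(q_i-q_k)m_ky_k$. Suppose that $\Pi y=0$. Then $(Gy)_1=(Gy)_n=0$, and the side ratios of $Gy$ are $u_i=-\sum_{k\le i}m_ky_k$ for $i=1,\dots,n$. Hence $LGy=y$. The inverse of $L$ on $\ker\Pi$ is thus $(I-\Pi)G$, and
$$\sum_k\frac1{\lambda_k}=-\operatorname{tr}(\Pi G)=\frac jP\sum_{k<i}m_im_k(q_i^2-q_k^2).$$
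In the last sum, the coefficient of $m_iq_i^2$ is $\nu_{i-1}+\nu_i-2\nu_0$. Using $\langle q,q\rangle=0$ and $\nu_k^2z_k^*=-\overline{z_k^*}$, that sum equals
$$\sum_iq_i^2(\nu_i^2-\nu_{i-1}^2)=\sum_k\overline{z_k^*}\,(q_k+q_{k+1})=-4j\mathcal A,$$
by the shoelace formula. This proves (11).

*(iii)* Extend the angles by $\phi_{k+n}=\phi_k+2\pi$, and put $v_k=e^{j\phi_k/2}u_k=e^{-j\phi_k/2}z_k/\ell_k$. Then $v_{k+n}=-v_k$, and (12) becomes
$$\dot v_k=\alpha_kv_{k+1}+\beta_kv_{k-1}-\gamma_kv_k$$
with positive $n$-periodic coefficients. The numbers $\omega_{kl}=\operatorname{Im}(\bar v_kv_l)$ vanish for $l-k\in\{0,n\}$, and they satisfy
$$\dot\omega_{kl}=\alpha_k\omega_{k+1,l}+\beta_k\omega_{k-1,l}+\alpha_l\omega_{k,l+1}+\beta_l\omega_{k,l-1}-(\gamma_k+\gamma_l)\omega_{kl}.$$
By periodicity, those with $0<l-k<n$ obey a finite linear system with nonnegative off-diagonal entries. So if they are all positive at $t=0$, they remain positive. We claim that this positivity is equivalent to $p\in\mathcal C$.

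If $p\in\mathcal C$, then $\arg v_k$ increases strictly with $k$ and gains $\pi$ over a period, which gives the positivity. Conversely, assume the positivity, and let $\delta_k=\arg(v_k/v_{k-1})\in(0,\pi)$. By induction, $\delta_1+\dots+\delta_l<\pi$ for $l<n$, and $v_n=-v_0$ gives $\delta_1+\dots+\delta_n=\pi$. The sides $z_k$ therefore turn by the angles $\delta_k+\theta_k/2$, whose sum is $2\pi$. If one of these angles were at least $\pi$, the sides would have $n\ge3$ distinct directions in a closed half-plane, and they could not add up to zero. Hence $p\in\mathcal C$.

Finally, $Pb=\sum\ell_kv_ke^{-j\phi_k/2}$ and $0=\sum z_k=\sum\ell_kv_ke^{j\phi_k/2}$. If $b=0$, then $\sum_{k=1}^{n-1}\ell_k\sin(\phi_k/2)v_k=0$. Multiplying by $\bar v_0$ and taking imaginary parts contradicts $\omega_{0k}>0$. ∎

**Remark 3.** The inequality $H\succeq0$ is a discrete Wirtinger inequality of the kind studied by Izmestiev (2015). The use of $2\times2$ minors in (iii) comes from the theory of totally positive differential systems (Schwarz, 1970).

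**Remark 4.** By (11), the rate of convergence is at least $P/(4\mathcal A)$ for every $n$, with equality for triangles. This uniformity is paid for by the gain in (3), which grows like $1/\theta_i$ as a corner flattens.

### 4.2 Filling the polygon

Barycentric schemes place interior agents with locally chosen weights, provided that the outer agents are already in position (Tutte, 1963; Khan et al., 2009). Theorem 2 removes this proviso.

**Corollary 1.** *Let $q_1,\dots,q_n$ be distinct points, not all collinear. Suppose that consecutive vertices of their convex hull sense each other. Suppose also that every other target is a convex combination $q_i=\sum_ka_{ik}q_k$ of the targets of the agents sensed by $i$. Let the hull vertices apply (3) along the hull, and let the other agents apply $\dot p_i=\sum_ka_{ik}(p_k-p_i)$. Then $p(t)$ converges exponentially to a point of $\mathcal S$.*

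**Proof.** By Theorem 2, the hull vertices converge exponentially to points $a+bq_i$. Every other agent reaches a hull vertex along positive weights. Otherwise, among the targets of the agents that do not, an extreme point would be a convex combination of the remaining ones. The matrix $(a_{ik})$ restricted to the non-hull agents therefore has spectral radius less than one. These agents form a stable linear system driven by the hull, and its limit equilibrium is $a+bq_i$. ∎

## 5. The limits of local design

In this section positions are vectors of $\mathbb R^2$. We write $W(\alpha)$ for the rotation matrix and $J=W(\pi/2)$. For $D\in\mathbb C$, the real matrix of multiplication by $D$ is $[D]$. Eigenvalues and eigenvectors refer to the complexified system.

### 5.1 One reflex corner on the anchored chain

Fix $n$ and let $\tilde p=p-q$. A *local design* assigns real matrices $A_i,B_i,C_i$ to each agent $i\in\{2,\dots,n-1\}$ and each triple $(q_{i-1},q_i,q_{i+1})$ with $0<\theta_i<\pi$. The agent obeys

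$$\dot\chi_i=A_i\chi_i+B_i\tilde p_{i-1}+C_i\tilde p_{i+1},\qquad \chi_i=(\tilde p_i,\xi_i), \tag{13}$$

where $\xi_i$ is a memory of any finite dimension. We make two assumptions.

- **(A1)** The design is scale-free. That is, for all $a,b\in\mathbb C$, some $\xi_i$ makes the right-hand side of (13) vanish when $\tilde p_k=a+bq_k$ for $k=i-1,i,i+1$.
- **(A2)** On some nonempty open set of triples, the matrices of agent $n-1$ have fixed size and are Lipschitz functions of the triple.

Nonlinear controllers enter through their linearizations. A smooth time-invariant controller gives (13) with (A1) if it rests on all nearby similar copies of its corner, with a rest state that is a smooth function of the copy.

Call a simple polygon *almost convex* if it has a reflex corner at $1$ or at $n$, and all its other turning angles lie in $(0,\pi)$. The moving agents then see only convex corners.

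**Theorem 3.** *Let $n\ge4$. For every local design satisfying (A1) and (A2), there is an almost convex polygon for which the anchored chain is not exponentially stable.*

**Proof.** Assume that all almost convex polygons are stabilized. Choose a convex polygon $(q_1,\dots,q_{n-1})$ such that $(q_{n-2},q_{n-1},q_1)$ lies in the open set of (A2). For small $D\in\mathbb C$, put
$$q^D=(q_1,\dots,q_{n-1},\,q_1+D).$$
Only the matrices of agent $n-1$ depend on $D$.

Let $\Gamma$ be the open interval of directions that point from $q_1$ into the convex polygon. For fixed $\psi\in\Gamma$ and small $\rho>0$, both choices $D=\pm\rho e^{j\psi}$ make $q^D$ almost convex. With the plus sign, $q_n$ lies inside the convex hull of the other vertices. With the minus sign, $q_1$ does.

*Step 1: shooting.* Each triple of $q^0$ occurs, for the same agent, in an almost convex polygon. For agent $n-1$ we use $(q_1+\rho e^{j\psi},q_2,\dots,q_{n-1},q_1)$, which is possible because $n\ge4$. A Hurwitz matrix is nonsingular, so $[B_i\ A_i\ C_i]$ has full row rank, and its kernel has dimension four. By (A1), the projection of this kernel to $(\tilde p_{i-1},\tilde p_i)\in\mathbb R^4$ is onto, hence bijective.

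It follows that, for $s$ and $D$ near zero, the equation
$$s\chi_i=A_i\chi_i+B_i\tilde p_{i-1}+C_i\tilde p_{i+1}$$
determines $(\xi_i,\tilde p_{i+1})$ uniquely from $(\tilde p_{i-1},\tilde p_i)$. Starting from $\tilde p_1=0$ and $\tilde p_2=[q_2-q_1]y$, we arrive at $\tilde p_n=F(s,D)y$. The $2\times2$ matrix $F$ is holomorphic in $s$, real for real $s$, and uniformly Lipschitz in $D$. If $\det F(s,D)=0$, then $s$ is an eigenvalue of the anchored chain with target $q^D$.

*Step 2: expansion.* By (A1), $F(0,D)=[D]$. The function $F(\cdot,0)$ is not identically zero, since a matrix has finitely many eigenvalues. The difference $F(s,D)-F(s,0)-[D]$ is $O(|D|)$ and vanishes at $s=0$, so it is $O(|s||D|)$ by the Schwarz lemma. Hence there are $k\ge1$ and a real matrix $F_k\ne0$ such that

$$F(s,D)=[D]+s^kF_k+O\big(|s|^{k+1}+|s||D|\big). \tag{14}$$

*Step 3: an unstable root.* For some $\psi\in\Gamma$, the matrix $W(-\psi)F_k$ has an eigenvalue $\kappa$ with $\operatorname{Re}\kappa\ne0$. This is clear if its trace is nonzero for some $\psi\in\Gamma$. Otherwise $F_k$ is symmetric and traceless, so $\det F_k<0$ and both eigenvalues are real and nonzero.

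By (14), as $\varepsilon\downarrow0$,
$$\varepsilon^{-2k}\det F\big(\varepsilon\sigma,\pm\varepsilon^ke^{j\psi}\big)\longrightarrow\det\big(\pm I+\sigma^kW(-\psi)F_k\big)$$
locally uniformly in $\sigma$. The limit is a nonzero polynomial that vanishes when $\sigma^k=\mp1/\kappa$. Choose the sign so that $\mp1/\kappa$ has positive real part. Its principal $k$-th root then has positive real part too. By Hurwitz's theorem, for small $\varepsilon$ the corresponding almost convex target has an eigenvalue in the open right half-plane, which is a contradiction. ∎

### 5.2 Memoryless agents on the ring

The preceding proof uses the fact that no agent knows the closing side, so the ring needs a different argument. An *anonymous memoryless design* is a law $\dot p_i=\Phi_{c_i}(z_{i-1},z_i)$ in which the map $\Phi_c$ depends on the corner $c$, but not on $i$ or $n$. We require each $\Phi_c$ to be $C^1$ near its target, to commute with rotations, and to vanish when $u_i=u_{i-1}$. No regularity in $c$ is assumed.

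The linearization at $q$ is then

$$\dot{\tilde p}_i=W(\phi_i)K_{c_i}(\tilde u_i-\tilde u_{i-1}),\qquad \tilde u_k=[z_k^*]^{-1}(\tilde p_{k+1}-\tilde p_k), \tag{15}$$

with real $2\times2$ matrices $K_c$. If $\mathcal S$ is locally exponentially stable near $q$, then every solution of (15) approaches $\mathcal S$.

**Theorem 4.** *For every anonymous memoryless design there is a simple polygon, possibly with flat corners, for which some solution of (15) on the ring does not approach $\mathcal S$.*

**Proof.** Suppose first that $K_c$ is singular for some $c=(1,\theta,1)$ with $|\theta|<\pi$. Take a simple polygon that contains this corner five times, for instance a zigzag closed by additional sides. The kernel of (15) has real dimension at least five, whereas $\mathcal S$ has real dimension four. So we may assume that all these matrices are invertible, and we put $M=K_{(1,0,1)}^{-1}$.

*Step 1: subdivision.* Take a simple polygon with integer side lengths. Enlarge it by an integer factor $N$, and place the agents at unit spacing along it. Put $y_i=W(-\phi_i)\tilde p_i$ and $y_i'=N\tilde u_i$. The eigenvalue equation of (15) for $s=\sigma/N^2$ is
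$$y_i=W(-\theta_i)\Big(y_{i-1}+\frac1Ny'_{i-1}\Big),\qquad y_i'=y'_{i-1}+\frac\sigma NK_{c_i}^{-1}y_i.$$
This is an Euler scheme with step $1/N$ for the periodic problem

$$y''=\sigma My\ \text{ on each side},\qquad (y,y')\mapsto(W(-\vartheta)y,\,y')\ \text{ at a vertex with turning angle }\vartheta. \tag{16}$$

The monodromy matrix of the scheme converges to that of (16), denoted by $T(\sigma)$, locally uniformly in $\sigma$. By Hurwitz's theorem, it suffices to find a polygon for which $\det(T(\sigma)-I)$ has an isolated zero with $\operatorname{Re}\sigma>0$.

*Step 2: choice of an angle.* Choose $\psi\in(-\pi/2,\pi/2)$ such that $e^{j\psi}M$ has no eigenvalue in $(-\infty,0]$. Let $\Omega$ be a thin open sector of the right half-plane around the ray $\arg\sigma=\psi$. On $\Omega$, the principal root $\Lambda(\sigma)=\sqrt{\sigma M}$ is holomorphic, and its eigenvalues have positive real parts. Its trace is a nonzero constant times $\sqrt\sigma$. After a small change of $\psi$, this trace is not real on the ray.

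Put $E=e^{-\Lambda}$. The continuous argument of $\det(JE)=e^{-\operatorname{tr}\Lambda}$ is unbounded along the ray. If the eigenvalues of $JE$ were never real there, each would stay in an open half-plane, and that argument would be bounded. So $JE$ has a real eigenvalue $\kappa\ne0$ at some point $\sigma_0$ of the ray.

Define $\theta\in(0,\pi)$ by $\tau=\tan(\theta/2)=1/|\kappa|$. The holomorphic function

$$\det\big(I-\tau^2(JE)^2\big) \tag{17}$$

vanishes at $\sigma_0$ and tends to one along the ray. Thus $\sigma_0$ is an isolated zero.

*Step 3: a folded pentagon.* For a large integer $R$, take the vertices
$$-R,\qquad 0,\qquad e^{j\theta},\qquad e^{j\theta}+R,$$
and a fifth vertex above them at distance $2R$ from the first and the fourth. This is a simple pentagon with side lengths $(R_1,\dots,R_5)=(R,1,R,2R,2R)$. Its short side has turning angles $\theta$ and $-\theta$. The other three turning angles tend to $2\pi/3$.

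For $\sigma\in\Omega$, the general solution of (16) on side $k$ is $y(x)=e^{-\Lambda x}a_k+e^{-\Lambda(R_k-x)}b_k$. With $E_k=e^{-\Lambda R_k}$, the conditions at the vertex between sides $k$ and $k+1$ are
$$a_{k+1}+E_{k+1}b_{k+1}=W(-\vartheta)(E_ka_k+b_k),\qquad -a_{k+1}+E_{k+1}b_{k+1}=-E_ka_k+b_k.$$
This square linear system converges locally uniformly on $\Omega$ as $R\to\infty$, since $E_2=E$ and all the other $E_k$ tend to zero.

In the limit, each of the three outer vertices forces $a_{k+1}=b_k=0$, because $I+W(-2\pi/3)$ is invertible. At the two inner vertices we eliminate $b_1$ and $a_3$ and obtain
$$a_2=-\tau JEb_2,\qquad b_2=-\tau JEa_2.$$
The determinant of the limit system therefore has the same zeros as (17). By Hurwitz's theorem, for large $R$ the determinant of the actual system has an isolated zero in $\Omega$. Its zeros in $\Omega$ are those of $\det(T(\sigma)-I)$, so Step 1 applies. ∎

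## 6. Controlling arbitrary polygons with memory

Theorem 3 needs two anchors, and Theorem 4 needs memoryless agents. We now show that every polygon becomes attainable when both restrictions are lifted. Give agent $i$ a state $\xi_i\in\mathbb C$, stored in its own frame, and consider

$$\dot p_i=z_i-r_i(z_{i-1}-\xi_i),\qquad \dot\xi_i=\dot p_i-\xi_i,\qquad r_i=\frac{\ell_i}{\ell_{i-1}}e^{j\theta_i}. \tag{18}$$

The state $\xi_i$ filters the agent's own command, so no velocity is measured.

Define $w_i=(z_{i-1}-\xi_i)/z_{i-1}^*$. Since $r_i=z_i^*/z^*_{i-1}$, the first equation of (18) is $\dot p_i=z_i-z_i^*w_i$. If the preceding agent moves according to $\dot p_{i-1}=z_{i-1}-z^*_{i-1}w_{i-1}$, then
$$z_{i-1}^*\dot w_i=(\dot p_i-\dot p_{i-1})-(\dot p_i-\xi_i)=z_{i-1}^*(w_{i-1}-w_i).$$
The closed loop is therefore exactly the cascade

$$\dot w_i=w_{i-1}-w_i,\qquad \dot p_i=p_{i+1}-p_i-z_i^*w_i. \tag{19}$$

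The variable $w_i$ is the scale and orientation that agent $i$ is pursuing. Cascades of orientation consensus and displacement control are known when the auxiliary variables are transmitted (Lee and Ahn, 2016). In (19), the consensus takes place through the observed motion alone.

**Theorem 5.** *Let $q$ be any polygon, simple or not.*

*(i) On the ring with the law (18), for every initial condition, $(p,\xi)$ converges exponentially to a point $(a\mathbf 1+bq,0)$ with $b=\frac1n\sum_iw_i(0)$. The eigenvalues are $e^{2\pi jk/n}-1$ for $k=0,\dots,n-1$, each one twice.*

*(ii) On the free chain, let agents $2,\dots,n-1$ apply (18), and let agent $1$ apply $\dot p_1=z_1-\eta$ with a constant $\eta\ne0$ of its choice. Put $b=\eta/z_1^*$ and $p^*=p_n\mathbf 1+b(q-q_n\mathbf 1)$. Then all the eigenvalues equal $-1$, and for every initial condition,*

$$|p_i(t)-p_i^*|\le\Big(\max_k|p_k(0)-p_k^*|+P\max_{1<k<n}|w_k(0)-b|\Big)\min\{1,\,4^ne^{-t/2}\}. \tag{20}$$

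**Proof.** *(i)* The first equation of (19) is linear cyclic pursuit (Marshall et al., 2004), so $w$ converges exponentially to its initial average $b\mathbf 1$. The vector $y=p-bq$ satisfies

$$\dot y_i=y_{i+1}-y_i-z_i^*(w_i-b). \tag{21}$$

This is again cyclic pursuit, with an exponentially vanishing input. Hence $y$ converges exponentially to some $a\mathbf 1$, and $\xi_i=z_{i-1}-z_{i-1}^*w_i\to0$. The eigenvalues are those of the two circulant diagonal blocks of (19).

*(ii)* Set $w_1=b$ and $y=p-p^*$. Then (21) holds for $i<n$, with $y_n=0$. The system is triangular with diagonal entries $-1$.

Let $g_m(t)=e^{-t}t^m/m!$, so that the convolution $g_l*g_m$ equals $g_{l+m+1}$. Solving the two cascades gives
$$y_i(t)=\sum_{k=i}^{n-1}g_{k-i}(t)\,y_k(0)-\sum_{k=i}^{n-1}z_k^*\sum_{m=0}^{k-2}g_{k-i+m+1}(t)\,\big(w_{k-m}(0)-b\big).$$
In the first sum, and in each inner sum, the indices of $g$ are distinct and at most $2n$. Finally, $\sum_{m\le2n}g_m(t)$ is at most $1$, and it is also at most $4^n\sum_m2^{-m}g_m(t)=4^ne^{-t/2}$. ∎

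**Remark 5.** Part (ii) uses $n-1$ links, the minimum for a connected team, and one agent sets both the scale and the orientation. The last factor in (20) never exceeds one, and it falls below $\varepsilon$ after time $2n\ln4+2\ln(1/\varepsilon)$. For comparison, on a regular polygon with unit sides, the anchored law $\dot p_i=e_i$ has the slowest rate $2\cos\frac\pi n-2\cos\frac\pi{n-1}\sim2\pi^2/n^3$.

### 6.1 Anchoring both ends

The obstruction of Theorem 3 disappears if a single agent knows one more corner and uses a small enough gain. Let agent $2$ know $c_1$ as well as $c_2$, and let it apply

$$\dot p_2=z_2-\eta,\qquad \dot\eta=-\varepsilon\,\frac{z_2^*z_1-z_1^*\eta}{z_n^*}. \tag{22}$$

The ratios $z_1^*/z_n^*$ and $z_2^*/z_n^*$ are determined by these two corners.

**Proposition 1.** *Let $q$ be any polygon and $0<\varepsilon\le\ell_n/(2nP)$. The anchored chain in which agent $2$ applies (22) and agents $3,\dots,n-1$ apply (18) converges globally and exponentially to the point $p^*$ of Theorem 1.*

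**Proof.** Put $w_2=\eta/z_2^*$. The point $p^*$, with every $w_i$ equal to $(p_n-p_1)/(q_n-q_1)$, is an equilibrium. We subtract it, so that $p_1=p_n=0$.

Suppose that $s$ is an eigenvalue with $\operatorname{Re}s\ge0$. By (19), its eigenvector is determined by $w_2\neq0$, and $p_2=-w_2\sum_{k=2}^{n-1}z_k^*(1+s)^{3-2k}$. Then (22) gives
$$s+\varepsilon=\frac{\varepsilon}{z_n^*}\sum_{k=2}^{n-1}z_k^*\big((1+s)^{3-2k}-1\big).$$
Since $|(1+s)^{-m}-1|\le m|s|$, the right-hand side has modulus at most $2nP\varepsilon|s|/\ell_n\le|s|$. This contradicts $|s+\varepsilon|>|s|$. ∎

## 7. An example

We illustrate the results on a case that can be solved by hand. Consider a rhombus with unit sides, $\theta_2=\theta$ and $\theta_3=\pi-\theta$. On the anchored chain, the law $\dot p_i=e_i$ has the characteristic polynomial
$$s^2+2\Big(\cos\frac\theta2+\sin\frac\theta2\Big)s+(\sin\theta-j\cos\theta).$$
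A polynomial $s^2+\alpha s+\beta$ with $\alpha>0$ is Hurwitz exactly when $\alpha^2\operatorname{Re}\beta>(\operatorname{Im}\beta)^2$. Here the condition is $4(1+\sin\theta)\sin\theta>\cos^2\theta$, that is, $\sin\theta>1/5$. A common gain therefore fails on every rhombus with an angle below about $11.5^\circ$.

With the law (3), the polynomial becomes
$$s^2+\frac2{\sin\theta}\,s+\frac{1-j\cot\theta}2.$$
The condition is now $8>\cos^2\theta$, which always holds, as Theorem 1 requires. The eigenvalues are real only for the square.

On the ring, (12) has the eigenvector $u_k=(-1)^k$ with rate $2/\sin\theta$, and $\operatorname{tr}L=4/\sin\theta$. Hence $\lambda_1=\lambda_2=2/\sin\theta$. Their reciprocals add up to $\sin\theta=4\mathcal A/P$, in agreement with (11).

## 8. Conclusions

We have studied polygonal formations in which each agent senses two neighbors and knows one corner, with no communication and no compass. Firstly, a single explicit gain makes the half-angle law globally exponentially stable for all strictly convex polygons, on the anchored chain and on the ring. Secondly, no local design satisfying (A1) and (A2) extends this to all polygons with one reflex corner on the anchored chain, and no anonymous memoryless design extends it to all simple polygons on the ring. Thirdly, one vector of memory per agent achieves every polygon on the ring and on the free chain.

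Theorem 4 uses flat corners and agents that do not know their labels. Whether it persists without these two features is left open. We have also not quantified the effect of biased measurements or actuator dynamics on the law (18).
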